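# Typical and optimal information flow in ensembles of interacting regulatory motifs

Claude

*Autonomous unpublished manuscript*

**Abstract.** When one controller regulates $N$ independent targets, random parameters give nearly the optimal capacity, and both grow as $\frac12\log_2N$. We determine what happens when the targets regulate each other. We use the standard small-noise model, with counting and diffusion noise, equal protein lifetimes and a fixed input range. A sum rule gives the exact supremum of the capacity over smooth regulation functions for every $N\ge2$, both for feed-forward networks of given depth and for networks with feedback and given total relaxation time. At unrestricted depth the feed-forward supremum is $\log_2N+O(1)$, and sigmoidal networks with unrestricted couplings attain it up to a constant. Sigmoidal networks with Gaussian feed-forward couplings of variance $\gamma^2/N$ and bounded Hill indices behave differently. For any fixed $\gamma$, their capacity is typically $\frac12\log_2N+O(1)$, even after thresholds and Hill indices are optimized. For $0<\alpha<1$ this optimized capacity reaches $\frac{1+\alpha}2\log_2N$ with probability $\exp(-N^{1+\alpha+o(1)})$. Interactions therefore open an unbounded gap between typical and optimal motifs.

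## I. Introduction

Molecular noise limits the number of states that a transcription factor can impose on its targets. The capacity of the regulatory channel quantifies this limit. Comparing its optimal value with its value for random parameters shows how much a cell can gain by tuning a circuit.

For independent targets the gain is small. Tkačik, Walczak and Bialek formulated the optimization problem [1]. Crisanti, De Martino and Fiorentino studied ensembles with quenched random kinetic parameters and found mean capacities close to the optimum [2]. Lawson and Bialek recently found that the optimum grows as $\frac12\log_2N$ and is very flat [3], in line with a broader case that optimization needs little fine tuning [4].

The authors of [2] identified the absence of interactions among targets as the main limitation of their theory. Interacting circuits have been optimized numerically for a few feed-forward genes [5], for one self-regulating gene [6] and for small developmental networks [7,8]. To our knowledge, neither the optimal nor the typical capacity was known for general $N$.

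Here we determine how both grow with $N$ in the small-noise model of [5], and show that they separate. The best feed-forward networks gain one bit each time $N$ doubles. Networks with Gaussian random feed-forward couplings and bounded Hill indices gain half a bit. We also obtain the large-deviation exponent of the capacity between these two growth rates.

Several ingredients have precedents. Govern and ten Wolde showed that cascades lengthen the time over which input noise is averaged [9], and this is the mechanism behind the gain. Ganguli, Huh and Sompolinsky proved a trace identity for the memory of past pulses in discrete-time linear networks [10]. Our sum rule is a counterpart for a constant input, and its algebra is that of input-normal realizations in systems theory [11]. We also borrow the device of composing oscillating sums of threshold units [12], and the use of Kullback–Leibler (KL) divergence from a neutral ensemble to measure genetic information [13].

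Section II recalls the model and Sec. III states the results. The proofs occupy Sec. IV and two appendices. Section V gives two examples, and Sec. VI discusses the scope of the theory.

## II. Background

The controller has level $x\in[x_{\min},x_{\max}]$, with $0<x_{\min}<x_{\max}$. In units of the protein lifetime, the normalized target levels obey
$$
\dot g_i=\phi_i(x,\mathbf g)-g_i+\xi_i,\qquad \langle\xi_i(t)\xi_j(t')\rangle=2D_i\delta_{ij}\delta(t-t'). \tag{1}
$$
A *network* consists of $C^1$ regulation functions $\phi_i$ with values in $(0,1)$ and a $C^1$ branch of stable steady states $\bar{\mathbf g}(x)$. Along this branch put
$$
b_i=\partial_x\phi_i,\qquad A_{ij}=\partial\phi_i/\partial g_j,\qquad R=1-A .
$$
Stability means that the eigenvalues of $R$ have positive real parts. We call $T(x)=\operatorname{tr}R^{-1}$ the *total relaxation time*. The noise strengths are
$$
D_i=\frac1M\Big[\bar g_i+x\,b_i^2+\nu\sum_j\bar g_jA_{ij}^2\Big], \tag{2}
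$$
where $M$ is the maximal number of molecules per target and $\nu\ge0$ is a constant. The three terms describe counting noise, diffusion of the controller and diffusion of the target proteins. This is the model of [5], normalized as in [6]. For $A=0$ it is the model of [2].

A network is *feed-forward* if its genes can be ordered so that $\phi_i$ depends only on $x$ and on the $g_j$ with $j<i$. The steady state is then unique and stable. We write $\ell_i$ for the number of genes on the longest directed path starting at gene $i$. The *depth* is $\max_i\ell_i$.

Linearizing (1) gives the response $\chi=d\bar{\mathbf g}/dx=R^{-1}b$ and the covariance
$$
\Sigma=2\int_0^\infty e^{-Rt}De^{-R^{\mathsf T}t}dt,\qquad R\Sigma+\Sigma R^{\mathsf T}=2D, \tag{3}
$$
with $D=\operatorname{diag}(D_i)$. The small-noise capacity [1,2,5] is
$$
I^\star=\log_2\int_{x_{\min}}^{x_{\max}}\sqrt{\frac{F(x)}{2\pi e}}\,dx,\qquad 
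F=\chi^{\mathsf T}\Sigma^{-1}\chi=\max_{v\neq0}\frac{(v\cdot\chi)^2}{v^{\mathsf T}\Sigma v}. \tag{4}
$$
Throughout, "capacity" means (4). By the last expression, appending downstream genes cannot decrease $F$.

Without interactions, $F=\sum_if_i$, where $f_i=b_i^2/D_i$. In every network, (2) implies the Berg–Purcell bound [14] $f_i\le M/x$. A single target saturating this bound would have capacity
$$
I_0=\log_2\Big[\sqrt{2M/\pi e}\,\big(\sqrt{x_{\max}}-\sqrt{x_{\min}}\big)\Big].
$$

We call a network *sigmoidal* if
$$
\phi_i=H(z_i),\qquad z_i=\theta_i+h_i\ln x+\sum_jJ_{ij}\psi(g_j),\qquad H(z)=\frac1{1+e^{-z}} . \tag{5}
$$
Here $\psi\in C^2[0,1]$ is fixed, with $\psi'>0$, $\psi(0)=0$ and $\psi(1)=1$. For $J=0$, Eq. (5) is a Hill function of index $h_i$. The choice $\psi(g)\propto\ln(1+g/g_0)$ gives Monod–Wyman–Changeux interactions, as in [5]. We write $s(z)=\psi(H(z))$ and $\mu=\max\psi'$.

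Positive constants $C,c$ may change from line to line. They may depend on $x_{\min},x_{\max},\nu,\psi$ and on parameters declared fixed, but never on $N$, $M$ or the depth. We use $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

## III. Problem statement and main results

Interactions change both $\chi$ and $\Sigma$, so $F$ is no longer a sum over targets. The following statement replaces that sum.

**Theorem 1 (sum rule).** *In every network and at every $x$, $F=\beta^{\mathsf T}W\beta$, where $\beta=D^{-1/2}b$ and the positive definite matrix $W=D^{1/2}(R\Sigma R^{\mathsf T})^{-1}D^{1/2}$ satisfies*
$$
\operatorname{tr}W=T .
$$
*Hence $F\le T\sum_if_i$. In a feed-forward network, $F\le\sum_i\ell_if_i$.*

These bounds determine the optimum.

**Theorem 2 (optimal capacity).** *Let $N\ge2$ and $1\le d\le N$.*

*(a) Over all feed-forward networks of depth at most $d$,*
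$$
\sup I^\star=I_0+\tfrac12\log_2\frac{d\,(2N+1-d)}2 .
$$

*(b) For $T_0>0$, over all networks with $T(x)\le T_0$ for every $x$, feedback being allowed,*
$$
\sup I^\star=I_0+\tfrac12\log_2(NT_0).
$$

*(c) Some sigmoidal feed-forward network of depth at most $d$, with $h_i\in\{0,1\}$, has*
$$
I^\star\ge\tfrac12\log_2(MNd)-C .
$$

The networks that approach (a) and (b) use oscillating regulation functions. Part (c) shows that, in the feed-forward case, restricting to sigmoids costs only a constant. At unrestricted depth the sigmoidal feed-forward optimum is therefore $\frac12\log_2M+\log_2N+O(1)$.

To compare this with typical networks, fix $\gamma>0$, $h_{\max}\ge1$ and $\theta_{\max}>0$. Let $Q$ be the law under which the $J_{ij}$ with $i>j$ are independent centered Gaussians of variance $\gamma^2/N$, and the other $J_{ij}$ vanish. The coupling $\gamma$ need not be small. Define
$$
I^\sharp(J)=\sup\big\{I^\star:\ \theta\in\mathbb R^N,\ |h_i|\le h_{\max}\big\},
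$$
the capacity after thresholds and Hill indices have been adapted to $J$.

**Theorem 3 (statistics of the capacity).**

*(a) For all $N$ and all $\Delta\ge0$,*
$$
Q\Big(I^\sharp>\tfrac12\log_2(MN)+C+\Delta\Big)\le\exp(-4^\Delta N). \tag{6}
$$
*With probability at least $1-e^{-N}$, we have $|I^\star-\frac12\log_2(MN)|\le C$ simultaneously for all parameters with $|\theta_i|\le\theta_{\max}$ and $1/h_{\max}\le|h_i|\le h_{\max}$.*

*(b) For fixed $0<\alpha<1$, as $N\to\infty$,*
$$
Q\Big(I^\sharp\ge\tfrac12\log_2(MN^{1+\alpha})\Big)=\exp\big(-N^{1+\alpha+o(1)}\big).
$$

*(c) Consider any ensemble of sigmoidal feed-forward networks with $|h_i|\le h_{\max}$ in which the law of $J$ has KL divergence at most $\mathcal D$ nats from $Q$. Then*
$$
\langle I^\star\rangle\le\tfrac12\log_2\big[M(N+\mathcal D)\big]+C . \tag{7}
$$
*For $\mathcal D=N^{1+\alpha}$ with fixed $0<\alpha\le1$, this bound is attained up to $o(\log N)$.*

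## IV. Analytical results

### A. The sum rule

We measure each gene in units of its own noise, setting $\tilde R=D^{-1/2}RD^{1/2}$, $\tilde\Sigma=D^{-1/2}\Sigma D^{-1/2}$ and $B=\tilde R^{-1}$. Equations (3) and (4) become
$$
B\tilde\Sigma+\tilde\Sigma B^{\mathsf T}=2BB^{\mathsf T},\qquad F=\beta^{\mathsf T}W\beta,\qquad W=B^{\mathsf T}\tilde\Sigma^{-1}B. \tag{8}
$$
In particular, $W$ depends only on $\tilde R$, and does so continuously.

*Proof of Theorem 1.* Write $\tilde\Sigma=GG^{\mathsf T}$ with $G$ lower triangular, and put $U=G^{-1}B$ and $X=G^{-1}BG$. Then (8) reads
$$
X+X^{\mathsf T}=2UU^{\mathsf T},\qquad W=U^{\mathsf T}U . \tag{9}
$$
Therefore $\operatorname{tr}W=\operatorname{tr}X=\operatorname{tr}B=T$, and $F\le T|\beta|^2$.

In a feed-forward network, order the genes by decreasing $\ell_i$ and group those with equal $\ell_i$ into layers. If $j$ regulates $i$, then $\ell_j>\ell_i$. Hence $\tilde R$, $B$ and $X$ are lower triangular with identity diagonal blocks, and $U$ is lower triangular.

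Let $U_k$ consist of the rows of $U$ in layer $k$. By (9) these rows are orthonormal, and they are supported on the first $k$ layers. Thus
$$
F=\sum_k|U_k\beta|^2\le\sum_k\ \sum_{i\text{ in layers }\le k}f_i=\sum_i\ell_if_i .\qquad\square
$$

The construction can be reversed.

**Lemma 1.** *Let $U$ be invertible, and let $X$ be the lower triangular matrix with $X+X^{\mathsf T}=2UU^{\mathsf T}$. Then $\tilde R=(U^{-1}XU)^{-1}$ is stable and has $W=U^{\mathsf T}U$.*

*Proof.* The diagonal of $X$ is positive, which gives stability. Put $B=U^{-1}XU$ and $G=U^{-1}X$. Then $G^{-1}B=U$ and $G^{-1}BG=X$. It follows that $GG^{\mathsf T}$ solves the first equation in (8), whose solution is unique. $\square$

### B. Optimal capacity

#### 1. Arbitrary regulation functions

*Proof of Theorem 2(a,b).* In a network of depth $d'\le d$, the genes on a longest path have $\ell_i=d',\dots,1$. Hence
$$
\sum_i\ell_i\le d'(2N+1-d')/2\le d(2N+1-d)/2 .
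$$
Both upper bounds now follow from Theorem 1 and $f_i\le M/x$.

For the lower bounds, let $\mathbf 1=(1,\dots,1)^{\mathsf T}$. We first use Lemma 1 to choose a constant matrix $R$ with a large value of $\mathbf 1^{\mathsf T}W\mathbf 1=|U\mathbf 1|^2$.

For (a), put $n=N-d+1$. Let the first $n$ rows of $U$ be those of the identity. For $k>n$, let row $k$ be $(1,\dots,1,0,\dots,0)/\sqrt k$, with $k$ nonzero entries. The resulting $R$ is lower triangular with unit diagonal, and its leading $n\times n$ block is the identity. Its depth is therefore at most $d$, and $|U\mathbf 1|^2=\sum_{k=n}^Nk=d(2N+1-d)/2$.

For (b), take $U$ invertible, with rows of squared length $T_0/N$ that are almost parallel to $\mathbf 1$. Then $\operatorname{tr}R^{-1}=T_0$, and $|U\mathbf 1|^2$ is arbitrarily close to $NT_0$.

It remains to realize $R$ in a network. Choose $w$ not parallel to $R^{-1}\mathbf 1$ and set
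$$
\bar{\mathbf g}(x)=\tfrac12\mathbf 1+\eta\sin(\Omega x)R^{-1}\mathbf 1+\eta xw .
$$
Here $\eta>0$ is small enough that all coordinates lie in $[1/4,3/4]$ for every $\Omega$. This curve is one-to-one. Define $\phi=\bar{\mathbf g}(x)+(1-R)(\mathbf g-\bar{\mathbf g}(x))$, and compose each coordinate with a smooth map into $(0,1)$ that is the identity on $[1/8,7/8]$.

Then $b=\eta\Omega\cos(\Omega x)\mathbf 1+\eta Rw$. Let $\Omega\to\infty$. Uniformly on the set where $|\cos\Omega x|\ge\Omega^{-1/2}$, the middle term of (2) dominates and is asymptotically the same for all genes. On this set $\tilde R\to R$ and $\beta=\pm\sqrt{M/x}\,(\mathbf 1+o(1))$, so $F\to(M/x)|U\mathbf 1|^2$. The measure of the complementary set tends to zero. $\square$

#### 2. Sigmoidal networks

The sigmoidal construction has three parts. Sensors read the controller, folds amplify their pooled output while keeping it bounded, and a chain averages the result over time.

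A *signal* is a combination $S=\sum_iq_i\psi(g_i)$. We write $\bar S(x)$ for its steady-state value and $\delta S$ for its linearized fluctuation. Power spectra are normalized so that $\xi_i$ has spectrum $2D_i$.

**Lemma 2 (chain).** *Let $S$ be a signal in a sigmoidal feed-forward network, with $0\le\bar S\le1$, and let $V$ be the total variation of $\bar S$. Suppose that $\sum_iq_i^2\le\Theta$ and that the power spectrum of $\delta S$ is at most $\Theta/M$ at all $x$ and all frequencies. If $1\le L^3\le\Theta$, one can append a path of $L$ genes with $h=0$ so that*
$$
\int\sqrt F\,dx\ge c\,V\sqrt{ML/\Theta}. \tag{10}
$$

*Proof.* Give the new genes $r=1,\dots,L$ the arguments
$$
z_1=\epsilon S,\qquad z_{r+1}=\frac{\psi(g_r)-s(0)}{s'(0)},\qquad \epsilon=\epsilon_0/L .
$$
At steady state $z_{r+1}=\tau(z_r)$, where $\tau(z)=(s(z)-s(0))/s'(0)$. We have $\tau(0)=0$, $\tau'(0)=1$ and $\tau''$ bounded. Choose the constant $\epsilon_0\le1$ so that $|\tau'-1|\le1/(2L)$ on $[-4\epsilon,4\epsilon]$.

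By induction, $|z_r|\le2\sqrt e\,\epsilon<4\epsilon$. This remains true if each argument is perturbed by at most $\epsilon/L$, a fact used in Appendix B. Consequently the gains
$$
\Gamma_r=\epsilon H'(z_r)\prod_{k<r}\tau'(z_k)
$$
lie between $c/L$ and $C/L$. The variables $y_r=\delta g_r/\Gamma_r$ satisfy
$$
\dot y_r=-y_r+y_{r-1}+\xi_r/\Gamma_r,\qquad y_0=\delta S. \tag{11}
$$

Consider the linear readout $Y=L^{-1}\sum_{r=1}^Ly_r$. Since $\chi_r/\Gamma_r=\bar S'(x)$, its static response is $\bar S'(x)$. Solving (11) gives
$$
Y=\rho_1*\delta S+\sum_{r=1}^L\rho_r*\frac{\xi_r}{\Gamma_r},\qquad 
\rho_r(t)=\frac1L\sum_{k=0}^{L-r}\frac{t^ke^{-t}}{k!}\quad(t\ge0).
$$
Because $0\le\rho_r\le1/L$ and $\int\rho_r\le1$, we have $\int\rho_r^2\le1/L$. Equation (2) gives $MD_1\le1+C\epsilon^2\Theta$, and $MD_r\le C$ for $r\ge2$. The terms in $Y$ are independent, so
$$
\operatorname{Var}Y\le\frac1L\Big(\frac\Theta M+2\sum_r\frac{D_r}{\Gamma_r^2}\Big)\le\frac{C(\Theta+L^3)}{ML}\le\frac{C\Theta}{ML}.
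$$
By (4), $F\ge\bar S'^2/\operatorname{Var}Y$. Taking square roots and integrating proves (10). $\square$

Next we define a *fold* of order $m$ and width $w$, acting on a signal $S$ with window $[S_-,S_+]$. For each $k=1,\dots,m$ it contains $w$ genes with argument
$$
z=a(v-k),\qquad v=(m+1)\frac{S-S_-}{S_+-S_-}.
$$
Its output is the signal $S_{\rm out}=w^{-1}\sum(-1)^{k-1}\psi(g)$, summed over its $mw$ genes. Fix $a\ge2$ so large that $2e\mu\sum_{r\ge0}e^{-a(r+1/2)}\le1/4$.

**Lemma 3 (fold).** *The following hold at steady state, even if each argument is perturbed by a continuous function of $x$ of modulus at most one. First, $0\le\bar S_{\rm out}\le1$. Second, $\sum H'(z)\le Cw$, summed over the fold. Third, each crossing of the window by $\bar S(x)$ produces at least $m$ successive crossings of $[1/4,3/4]$ by $\bar S_{\rm out}(x)$.*

*Proof.* Since $a\ge2$, the output is an average of $w$ alternating sums of nonincreasing numbers in $[0,1]$. This gives the first claim. The second follows from $H'(z)\le e^{-|z|}$.

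For the third, use $|s(z)-\mathbb 1_{z>0}|\le\mu e^{-|z|}$. At $v=j+\frac12$, with $j=0,\dots,m$, the output is within $1/4$ of $0$ for even $j$ and within $1/4$ of $1$ for odd $j$. A crossing of the window visits all these values of $v$ in order. $\square$

*Proof of Theorem 2(c).* Call a gene with argument $z=\ln x$ a *sensor*. If $d\le3$, then $N$ sensors suffice. Otherwise put $n=\lfloor N/4\rfloor$ and $L=\min(n,d-3)$, so that $L\ge d/8$.

Take $n$ sensors and let $S_0$ be the average of their $\psi(g)$. Apply a fold of order $n$ and width one to $S_0$, with window the middle half of $[s(\ln x_{\min}),s(\ln x_{\max})]$. Apply a second such fold to the output $S_1$, with window $[1/4,3/4]$. By Lemma 3, the output $S_2$ has total variation $V\ge n^2/2$.

Each gene of the first fold has $n$ couplings of size at most $C$. Each gene of the second has $n$ couplings of size at most $Cn$. The static gain of each fold is at most $Cn$. Let $\kappa_i$ be the static gain from $\xi_i$ to $\delta S_2$. Equation (2) and Lemma 3 give these bounds:

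| Layer | Modulus of $\kappa_i$ | $M\sum_iD_i$ over the layer |
|---|---|---|
| sensors | $Cn$ | $Cn$ |
| first fold | $Cn$ | $Cn$ |
| second fold | $C$ | $Cn^3$ |

The transfer function from $\xi_i$ to $\delta S_2$ is $\kappa_i$ divided by a power of $1+\mathrm i\omega$. The spectrum of $\delta S_2$ is thus at most $2\sum_i\kappa_i^2D_i\le Cn^3/M$.

Lemma 2 with $\Theta=Cn^3$ now gives $\int\sqrt F\,dx\ge c\sqrt{MnL}\ge c\sqrt{MNd}$. The network has depth $L+3\le d$ and uses $3n+L\le N$ genes. Any remaining genes are left unregulated. $\square$

### C. Probability distribution of the capacity

The steady state depends on $J$ in a complicated way. We avoid computing it by proving estimates that hold at all states at once.

**Lemma 4.** *For every $t\ge1$, the following holds with $Q$-probability at least $1-e^{-tN}$. There is $\kappa\in[1,e^{Ct}]$ such that*
$$
\|1-\Phi_1J\Phi_2\|\le\kappa,\qquad \big\|e^{-(1-\Phi_1J\Phi_2)u}\big\|\le\kappa e^{-u/2}\quad(u\ge0)
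$$
*for all diagonal matrices with $\|\Phi_1\|\le1$ and $\|\Phi_2\|\le\mu$.*

The proof is in Appendix A. The next lemma shows that transient amplification enters the information only logarithmically.

**Lemma 5.** *If $\|\tilde R\|\le\kappa$ and $\|e^{-\tilde Ru}\|\le\kappa e^{-u/2}$ for all $u\ge0$, then $\|W\|\le2+\ln(4\kappa^3)$.*

*Proof.* For a vector $v$, put $\sigma^2=v^{\mathsf T}\tilde\Sigma v=2\int_0^\infty|e^{-\tilde R^{\mathsf T}u}v|^2du$. Since $|e^{-\tilde R^{\mathsf T}u}v|\ge e^{-\kappa u}|v|$, we have $|v|\le\sqrt\kappa\,\sigma$.

Split the integral $B^{\mathsf T}v=\int_0^\infty e^{-\tilde R^{\mathsf T}u}v\,du$ at $u_0=\ln(4\kappa^3)$. Apply Cauchy–Schwarz to the first part and the decay bound to the second:
$$
|B^{\mathsf T}v|\le\sqrt{u_0/2}\,\sigma+2\kappa e^{-u_0/2}|v|\le\big(\sqrt{u_0/2}+1\big)\sigma .
$$
By (8), $\|W\|=\max_v|B^{\mathsf T}v|^2/\sigma^2\le u_0+2$. $\square$

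*Proof of Theorem 3(a).* By (3), decreasing $D$ increases $F$. For the upper bound we may therefore replace $D_i$ by $\bar g_i/M$. Since $H'(z_i)=\bar g_i(1-\bar g_i)$, we then have $\tilde R=1-\Phi_1J\Phi_2$ with
$$
\Phi_1=\operatorname{diag}\big(\sqrt{\bar g_i}\,(1-\bar g_i)\big),\qquad \Phi_2=\operatorname{diag}\big(\sqrt{\bar g_i}\,\psi'(\bar g_i)\big),
$$
and $|\beta|^2\le MNh_{\max}^2/x^2$. On the event of Lemma 4, Lemma 5 gives $F\le CtMN$ for all $x$, all $\theta$ and all admissible $h$. Taking $t=4^\Delta$ proves (6).

For the lower bound take $t=1$, so that $\kappa\le C$ and $\|J\|\le C$, and keep the full noise (2). Then $\|D\|\le C/M$. Lemma 4 also applies to $R$ itself, giving $\|\Sigma\|\le C/M$ and $|\chi|\ge c|b|$. Hence $F\ge cM|b|^2$.

Since $|J\psi(\bar{\mathbf g})|^2\le CN$, at least $N/2$ genes have $|z_i|\le C$. For these genes $|b_i|=H'(z_i)|h_i|/x\ge c$. Thus $F\ge cMN$ at every $x$, on the same event on which $F\le CMN$. $\square$

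*Proof of Theorem 3(b,c).* For large $N$, Eq. (6) bounds the probability in (b) by $\exp(-cN^{1+\alpha})$. Appendix B proves the matching lower bound, using nonrandom $\theta$ and $h$.

For (c), put $\mathcal Z(J)=4^{I^\sharp-C}/(MN)$, with $C$ as in (6). Then $Q(\mathcal Z>t)\le e^{-tN}$ for $t\ge1$, so
$$
\langle e^{N\mathcal Z/2}\rangle_Q\le e^{N/2}+e^{-N/2}\le e^{3N/2}.
$$
For any law $Q'$, the Gibbs variational inequality states that $\langle f\rangle_{Q'}\le D_{\rm KL}(Q'\|Q)+\ln\langle e^f\rangle_Q$. With $f=N\mathcal Z/2$ it gives $\langle\mathcal Z\rangle\le3+2\mathcal D/N$. Jensen's inequality then yields (7).

To attain (7), take $0<\alpha'<\alpha$ and the parameters $\theta,h$ that Appendix B provides for $\alpha'$. Condition $Q$ on $I^\star\ge\frac12\log_2(MN^{1+\alpha'})$. The KL divergence of the conditioned law is minus the logarithm of the probability of this event. For sufficiently small $\varepsilon$ in Appendix B and large $N$, it is below $N^{1+\alpha}$. Finally let $\alpha'\uparrow\alpha$. $\square$

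## V. Examples

*Two genes.* Let gene 1 regulate gene 2, and write $\tilde R_{21}=-2k$. Solving (8) gives
$$
F=\beta_1^2+\frac{(k\beta_1+\beta_2)^2}{1+k^2}.
$$
The link raises $W_{11}$ by exactly as much as it lowers $W_{22}$. At fixed $\beta$ with $\beta_2\ne0$, the maximum is $2f_1+f_2$, reached at $k=\beta_1/\beta_2$. For $\beta_2=0$ and $k\to\infty$ one recovers the factor of two found for a two-level cascade in [9].

*Sparse random topologies.* Allow each link $j\to i$ with $j<i$ independently with probability $p$. The mean number of paths with $r$ links starting at a given gene is at most $(eNp/r)^r$. This is below $2^{-r}$ when $r>2eNp$, so $\langle\ell_i\rangle\le2+2eNp$. Theorem 1 and Jensen's inequality give
$$
\Big\langle\sup_\phi I^\star\Big\rangle\le I_0+\tfrac12\log_2\big[2N(1+eNp)\big],
$$
where the supremum runs over all regulation functions compatible with the graph. At bounded mean degree, no tuning of a typical topology improves on the growth $\frac12\log_2N$.

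## VI. Discussion

The closeness of typical and optimal performance found in [2] does not survive the introduction of interactions. Within the single family (5), Gaussian feed-forward networks fall short of the optimum by $\frac12\log_2N+O(1)$ bits. Adjusting thresholds and bounded Hill indices recovers only a constant.

Equation (7) gives the cost of recovering the rest. Once $\mathcal D$ exceeds $N$, the lower bound on the required genetic information roughly quadruples with each further bit of capacity. Coming within a constant of the optimum requires $\mathcal D\ge cN^2$, a fixed amount per possible interaction.

The gain also costs time. By Theorem 1, each layer adds at most one protein lifetime of averaging. Every feed-forward network has $T=N$. At this same total relaxation time, allowing feedback raises the supremum by only $\frac12\log_2[2N/(N+1)]$, which is less than half a bit. Larger gains from feedback require slower relaxation, as occurs near the critical point studied in [6].

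Three limitations should be kept in mind. First, all statements concern the small-noise capacity (4). We do not estimate how large $M$ must be, as a function of $N$, for it to approximate the Shannon capacity of the nonlinear stochastic dynamics. Second, the networks of Theorem 2(c) have in-degrees and couplings of order $N$, and we have not determined the optimum when these are bounded. Third, Theorem 3 concerns Gaussian feed-forward couplings and leaves the order-one term of the typical capacity undetermined. Finding that term, and treating ensembles with strong feedback, remain open.

## Appendix A. Uniform relaxation in the Gaussian ensemble

We prove Lemma 4 using two standard facts. A $p\times q$ matrix of independent standard Gaussians has mean norm at most $\sqrt p+\sqrt q$ [15]. By Jensen's inequality, this remains true if some entries are set to zero. Also, a $1$-Lipschitz function of independent standard Gaussians exceeds its mean by $y$ with probability at most $e^{-y^2/2}$ [16].

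*Choice of blocks.* Partition $\{1,\dots,N\}$ into consecutive blocks $\mathcal I_1,\dots,\mathcal I_m$. For $k<m$, let $\mathcal I_k^+$ be $\mathcal I_k$ together with the first index of $\mathcal I_{k+1}$. Let $r_k$ be the norm of the submatrix of $J$ formed by the rows in $\mathcal I_k$. Put
$$
\mathcal X=\sum_{k<m}\big\|J_{\mathcal I_k^+\times\mathcal I_k^+}\big\|,\qquad \mathcal Y=\sum_{k\le m}r_k .
$$
In each sum the terms involve disjoint sets of random entries, so both sums are $\sqrt m$-Lipschitz in the Frobenius norm. Their means are at most $\gamma\sqrt{8m}$ and $2\gamma m$, respectively.

Each sum exceeds its mean by $\gamma\sqrt{2m(t+1)}$ with probability at most $e^{-(t+1)N}$. There are $2^{N-1}$ partitions. With probability at least $1-e^{-tN}$, every partition therefore satisfies
$$
\mathcal X\le5\gamma\sqrt{mt},\qquad \mathcal Y\le2\gamma m+2\gamma\sqrt{mt}.
$$

Now build a partition from left to right, extending each block for as long as the corresponding diagonal block of $J$ has norm at most $1/(4\mu)$. Single indices always qualify, since $J_{ii}=0$. For this partition $\mathcal X\ge(m-1)/(4\mu)$. Hence $m\le Ct$ and $\mathcal Y\le Ct$.

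*Rescaling.* Let $\Lambda$ be the diagonal matrix equal to $\prod_{j\le k}[5(1+\mu r_j)]^{-1}$ on $\mathcal I_k$. The diagonal blocks of $\Lambda\Phi_1J\Phi_2\Lambda^{-1}$ have norm at most $1/4$. The blocks on its $n$th subdiagonal have norm at most $5^{-n}$. Its norm is thus at most $\frac14+\sum_{n\ge1}5^{-n}=\frac12$.

Put $\kappa=\prod_k5(1+\mu r_k)$. This bounds the condition number of $\Lambda$, which gives the decay estimate. It also satisfies $\kappa\ge1+\mu\mathcal Y\ge\|1-\Phi_1J\Phi_2\|$. Finally, $\ln\kappa\le m\ln5+\mu\mathcal Y\le Ct$. $\square$

## Appendix B. Lower bound on the probability of a large capacity

We plant a sequence of folds and a chain inside a Gaussian network. Fix $0<\alpha<1$ and an integer $K\ge3$ such that $\varepsilon=1/(2K+2)$ satisfies $\alpha+10\varepsilon<1$. Constants may depend on $K$, and $N$ is taken large. Put
$$
m=\lfloor N^\varepsilon\rfloor,\qquad L=\lceil N^{\alpha+8\varepsilon}\rceil\le m^{2K},\qquad w_j=m^{2\max(K-j,0)} .
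$$

**1. The planted ensemble.** Stage $0$ consists of $w_0$ sensors with pooled signal $S_0$. For $j=1,\dots,4K$, stage $j$ is a fold of order $m$ and width $w_j$ acting on $S_{j-1}$, with output $S_j$. The first window is that of Sec. IV.B.2, and all later windows are $[1/4,3/4]$. The stages contain at most $Cm^{2K}\le CN/m^2$ genes.

Append the chain of Lemma 2 to $S_{4K}$. All other genes are placed last in the order and can be ignored. This fixes $\theta$, $h$ and a coupling matrix $E$. Each fold gene has squared row norm at most $Cm^3$. Each fold contributes at most $Cm^4w_j/w_{j-1}\le Cm^4$ to $\sum E_{ij}^2$, and the chain contributes at most $C(m+L)$.

Let $Q'$ be the law of $J=E+\Xi$. Here $\Xi$ has law $Q$, except that in the $L$ chain rows its standard deviation is reduced to $N^{-11}$. Summing the Gaussian divergences entry by entry, and using $m^4\le L$, gives
$$
D_{\rm KL}(Q'\|Q)\le CNL\ln N. \tag{12}
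$$
Let $\Xi^0$ be the restriction of $\Xi$ to the stages. With $Q'$-probability tending to one, $\|\Xi^0\|\le C/m$, and every entry of $\Xi$ in the chain rows has modulus at most $N^{-10}$. We work on this event. In Steps 2 and 3, vectors and matrices are restricted to the stages.

**2. The folds survive.** The matrix $R$ is block triangular with $4K+1$ diagonal blocks, each within $C/m$ of the identity. Also $\|R\|\le Cm^2$. Hence $\|R^{-1}\|\le Cm^{8K}\le CN^4$, and $|\chi|\le CN^{9/2}$.

The random fields $e_i(x)=\sum_j\Xi_{ij}\psi(\bar g_j(x))$ are therefore $N^5$-Lipschitz in $x$. Under $Q'$, at fixed $x$ and conditionally on the earlier rows, $e_i(x)$ is a centered Gaussian of variance at most $C/m^2$. A union bound over $i$ and over a grid of spacing $N^{-6}$ gives
$$
\sup_{i,x}|e_i(x)|\le2m^{-1/2}
$$
with probability tending to one. Thus $\bar S_0$ still crosses its window, and Lemma 3 applies to every fold. The total variation of $\bar S_{4K}$ is $V\ge m^{4K}/2$.

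**3. Noise in the stages.** At the actual steady state write $A=A_E+A_\Xi$, according to $J=E+\Xi$. The only nonzero blocks of $A_E$ are $u_jv_{j-1}^{\mathsf T}$, in position $(j,j-1)$. Here $v_j$ is the gradient of $S_j$, and $u_j$ is the derivative of the synthesis rates of stage $j$ with respect to $S_{j-1}$. By Lemma 3,
$$
|u_j|^2\le Cm^2w_j,\qquad |v_j|^2\le Cm/w_j,\qquad |v_j\cdot u_j|\le Cm .
$$

Let $\Lambda$ be the diagonal matrix equal to $\lambda_j=m^{K-j}w_j^{-1/2}=\min(1,m^{K-j})$ on stage $j$. For $k>j$, the block $(k,j)$ of $A_E^{k-j}$ has norm at most
$$
|u_k|\,(Cm)^{k-j-1}|v_j|\le C\sqrt m\,\lambda_j/\lambda_k .
$$
With $\zeta=1+\mathrm i\omega$, the finite Neumann series gives $\|\Lambda(\zeta-A_E)^{-1}\Lambda^{-1}\|\le C\sqrt m/|\zeta|$.

Since $\lambda_j$ is nonincreasing and $A_\Xi$ is lower triangular, $\|\Lambda A_\Xi\Lambda^{-1}\|\le C/m$. A second Neumann series yields
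$$
\|\Lambda(\zeta-A)^{-1}\Lambda^{-1}\|\le C\sqrt m/|\zeta|. \tag{13}
$$
Equation (2) gives $MD_i\le Cm^3$. The spectrum of $\delta S_{4K}$ is therefore at most
$$
C\,|v_{4K}|^2\,\lambda_{4K}^{-2}\,m\,\frac{m^3}M\le\frac\Theta M,\qquad \Theta=Cm^{6K+5}\ge L^3 .
$$
By (13), each $\delta g_i$ in the stages also has standard deviation at most $N^5/\sqrt M$. By Step 2, $|\chi_i|\le N^5$ and $|\bar S_{4K}'|\le N^5$.

**4. The chain survives.** The random couplings perturb each chain argument by at most $N^{-9}\le\epsilon_0/L^2$. The bounds on $\Gamma_r$ and $D_r$ in Lemma 2 thus persist, up to constants.

Equation (11) acquires an additional term $\eta_r$. It is a combination of at most $N$ variables, each a stage fluctuation $\delta g_i$ or an earlier $y_k$, with coefficients of modulus at most $CN^{-9}$.

Let $\sigma_*$ be the largest standard deviation among the $y_r$. Each $\eta_k$ reaches $y_r$ through a probability kernel. The total contribution of these terms to any $y_r$ therefore has standard deviation at most
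$$
CN^{-7}\big(N^5/\sqrt M+\sigma_*\big).
$$
The remaining part of $y_r$ has standard deviation at most $\sqrt{C\Theta/M}\le N^5/\sqrt M$. It follows that $\sigma_*\le2N^5/\sqrt M$, so the $\eta_k$ change the standard deviation of $Y$ by at most $CN^{-2}/\sqrt M$. The same estimate applied to the static recursion gives $|\chi_r/\Gamma_r-\bar S_{4K}'|\le CN^{-2}$.

Both errors are negligible in the proof of (10), because $V\ge1$ and $\Theta\ge L$. Hence
$$
4^{I^\star}\ge c\,\frac{MLV^2}{\Theta}\ge c\,MLm^{2K-5}\ge c\,MN^{1+\alpha+\varepsilon}.
$$

**5. Change of measure.** For the fixed $\theta$ and $h$ above, the event $\mathcal A=\{I^\star\ge\frac12\log_2(MN^{1+\alpha})\}$ has $Q'(\mathcal A)\ge1/2$ for large $N$. The Gibbs variational inequality with $f=\mathbb 1_{\mathcal A}\ln(1/Q(\mathcal A))$ gives
$$
Q'(\mathcal A)\ln\frac1{Q(\mathcal A)}\le D_{\rm KL}(Q'\|Q)+\ln2 .
$$
By (12), $Q(\mathcal A)\ge\exp(-CN^{1+\alpha+8\varepsilon}\ln N)$. Since $K$ can be arbitrarily large, this completes the proof of Theorem 3(b). $\square$
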